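\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Square-Root Law for the Worst-Case Price of Stability in Time-Limited Reduction of State-Space Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The layers of deep state-space models (Deep SSMs) can be compressed by model order reduction on a finite horizon $L$, under the constraint that the reduced layers be Schur stable. We determine how many states this constraint costs. For discrete-time linear quadratic-output systems, which include linear systems, we ask for the least order at which stable diagonal models reproduce every model of order $r$ with relative time-limited $h^2$ error $\varepsilon\le1/100$. For one input, the answer is $\Theta(\min\{L,\sqrt{RL}\})$, where $R=r\log(1/\varepsilon)$. If $\varepsilon\le1/L$ and $R\le L$, the answer is the same for any numbers of inputs and outputs. In that range it becomes $\Theta(R\sqrt{L/(R+D)})$ when the error is normalized by the norm on a horizon longer by $D\le L$ steps. The upper bounds come from an explicit post-processing of an arbitrary reduced model. They control only the order, and we show that large transients after time $L$ can be unavoidable when $D=0$.
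\end{abstract}

\section{Introduction}
Deep state-space models (Deep SSMs)~\cite{s4,s5} stack linear recurrences and static nonlinearities. Much of their cost lies in the state dimension, so model order reduction (MOR) is a natural way to compress them~\cite{ezoe,forgione}. Sakamoto and Sato~\cite{ss} considered layers built from linear quadratic-output (LQO) systems and bounded the output error of the compressed network by a weighted sum of time-limited $h^2$ errors. They minimize this sum over reduced systems that are diagonal and Schur stable.

Stability is a long-standing difficulty of MOR on a finite horizon. Time-limited balanced truncation~\cite{gj,redmann} and time-limited $\mathcal H^2$ reduction~\cite{gr,zulfiqar} can return unstable models, and the latter did so in an experiment of~\cite{ss}. Known remedies modify the Gramians~\cite{ga}, check a sufficient condition afterwards~\cite{dk}, or keep a descent method inside the stable set~\cite{ss}. To our knowledge, none comes with a comparison between the best stable model and the best unconstrained one. It has therefore been unclear how much of the accuracy lost to stability could be recovered by a better algorithm.

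In this work, we answer this question in the worst case. The contributions are as follows, where $\varepsilon\le1/100$ is the relative error and $R=r\log(1/\varepsilon)\le L$.
\begin{itemize}
\item We prove that a stable model may need $\Omega(\sqrt{RL})$ states to match an unstable model of order $r$ on the horizon $L$. The loss is thus a property of the problem, and no algorithm avoids it.
\item We give a stabilization procedure that attains this order for one input, and for any number of inputs if $\varepsilon\le1/L$. It preserves the LQO parameterization of~\cite{ss}, and its cost does not depend on the width of the layer.
\item For $\varepsilon\le1/L$, we determine the effect of controlling the reduced model for $D\le L$ further steps. With $D=L$, the price falls to a factor $\Theta(\log(1/\varepsilon))$ in the order.
\end{itemize}

For one pole and one input, the problem concerns extremal polynomials and power sums, where the scale $\sqrt{L\log(1/\varepsilon)}$ is classical~\cite{halasz,bek,bcwz}. A related square-root threshold governs one-sided prediction of stable signals~\cite{ostrovskii}. Treating $r$ poles separately gives an order proportional to $r\sqrt L$ instead of $\sqrt{rL}$. Our proofs borrow three ideas: the substitution of an inner function for the shift~\cite{hambo}, interpolation through harmonic majorants~\cite{hmnt}, and multipliers in the spirit of Beurling and Malliavin~\cite{bm}.

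Section~\ref{sec:sys} recalls LQO systems, and Section~\ref{sec:prob} defines the price of stability. Section~\ref{sec:low} states the main theorem and proves the lower bound. Section~\ref{sec:up} gives the stabilization procedure, Section~\ref{sec:deep} draws consequences for compression, and Section~\ref{sec:sum} summarizes.

\paragraph*{Notation}
The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a sequence, $\|\cdot\|_{\ell^2_L}$ is the $\ell^2$ norm over $0\le t<L$, and $\|\cdot\|_{<n}$ is the $\ell^2$ norm over all integers $t<n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

The open unit disk and the unit circle are $\DD$ and $\TT$. Integrals over $\TT$ and lengths $|I|$ of arcs are normalized by $|\TT|=1$, and $\TT$ counts as an arc. For $w,w'\in\DD$, put
\[
\omega(w,I)=\int_I\frac{1-|w|^2}{|\zeta-w|^2},\qquad
\varrho(w,w')=\frac{|w-w'|}{|1-\bar ww'|}.
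\]
Recall that $1-\varrho^2=(1-|w|^2)(1-|w'|^2)/|1-\bar ww'|^2$.

For a rational matrix $F$, $\deg F$ is the number of its \emph{finite} poles, counted with McMillan multiplicity, so $\deg FG\le\deg F+\deg G$. If $F=\sum_{t\ge0}F_tz^t$ is analytic at $0$, let $\mathcal T_n(F)=(F_{s-t})_{0\le s,t<n}$ be its block lower triangular Toeplitz matrix, and let $\|F\|_{(n)}=\|\mathcal T_n(F)\|_2$. This seminorm is submultiplicative. If $x\ge0$ and $F$ is analytic on $|z|\le e^{-x}$, a diagonal scaling gives
\begin{equation}\label{eq:scale}
\|F\|_{(n)}\le e^{nx}\max_{|z|\le e^{-x}}\|F(z)\|_2 .
\end{equation}

\section{Discrete-time complex LQO systems}\label{sec:sys}
An LQO system $\Sy$ of order $r$ with $m$ inputs is given by
\begin{align*}
x_k&=Ax_{k-1}+Bu_k,\qquad x_{-1}=0,\\
y_{k,j}&=(Cx_k)_j+\|U_jx_k\|^2,\qquad j=1,\dots,p,
\end{align*}
where $x_k\in\mathbb C^r$ and $u_k\in\mathbb C^m$. Linear systems are the case $U_j=0$. We make no assumption on $A$. We call $\Sy$ \emph{feasible} if $A$ is diagonal and Schur stable.

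Let $X_n=[B,AB,\dots,A^{n-1}B]$. The Volterra kernels on the horizon $n$ are $CX_n$ and $X_n^*U_j^*U_jX_n$, and the time-limited $h^2$ norm is
\[
\|\Sy\|_{h^2_n}^2=\|CX_n\|^2+\sum_j\|X_n^*U_j^*U_jX_n\|^2 .
\]
The distance $\|\Sy-\tilde\Sy\|_{h^2_n}$ is obtained by subtracting kernels. It is continuous in the system matrices. We use two elementary facts.
\begin{itemize}
\item[(F1)] A system with spectral radius at most one is an $h^2_n$ limit of feasible systems of the same order. Indeed, its state matrix is a limit of stable matrices with distinct eigenvalues.
\item[(F2)] A single-input system agrees on the horizon $n$ with a feasible system of order $n$. Take the $n$th roots of $1/2$ as eigenvalues and $\tilde B=(1,\dots,1)^\top$, and multiply $C$ and $U_j$ on the right by $X_n\tilde X_n^{-1}$.
\end{itemize}

\section{Problem setting}\label{sec:prob}
\subsection{Compression of Deep SSMs}
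The Deep SSM of~\cite{ss} has $\xi$ layers, each consisting of an LQO block $\Sy^{(i)}$, a residual connection, and layer normalization. Suppose that the blocks are replaced by $\hat\Sy^{(i)}$, and that all block inputs of both networks have $\ell_L^2$ norm at most $b$. By~\cite[Cor.~1]{ss}, the outputs then differ by at most $b\sqrt{1+b^2}\,f(\hat\Sy)$ at each time $k<L$, where
\begin{equation}\label{eq:obj}
f(\hat\Sy)=\sum_{i=1}^{\xi}G_i\,\|\Sy^{(i)}-\hat\Sy^{(i)}\|_{h^2_L}.
\end{equation}
The weights $G_i$ depend only on $L$, $b$, and the pretrained model. The compression problem of~\cite{ss} is to minimize $f$ over feasible blocks of given orders.

\subsection{The Price of Stability}
Fix integers $r,L,m\ge1$ and $0\le D\le L$. Let $\mathcal N_m(r,L,D,\varepsilon)$ be the least $N$ with the following property. For every LQO system $\Sy$ of order at most $r$, with $m$ inputs and any number of outputs, some feasible $\tilde\Sy$ of order at most $N$ satisfies
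\begin{equation}\label{eq:goal}
\|\Sy-\tilde\Sy\|_{h^2_L}\le\varepsilon\,\|\Sy\|_{h^2_{L+D}} .
\end{equation}
Here $\Sy$ plays the role of an unconstrained reduced model. For $D=0$, \eqref{eq:goal} is the usual relative error. A positive $D$ describes a model that was fitted on the horizon $L+D$, so that its norm there is comparable to that of the full model, but is used only on the horizon $L$.

\section{Analysis of the price of stability}\label{sec:low}
\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1/100$, and put
\[
R=r\log\frac1\varepsilon,\quad R'=r\log\frac{rL}\varepsilon,\quad
\Phi(x)=x\sqrt{\frac{L}{x+D}} .
\]
\begin{enumerate}
\item[(i)] $\mathcal N_m(r,L,D,\varepsilon)\lesssim R'+\Phi(R')$.
\item[(ii)] If $R\le L$, then $\mathcal N_m(r,L,D,\varepsilon)\gtrsim\Phi(R)$.
\item[(iii)] $\mathcal N_1(r,L,0,\varepsilon)\asymp\min\{L,\sqrt{RL}\}$.
\end{enumerate}
In particular, if $\varepsilon\le1/L$ and $R\le L$, then for every $m$,
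\[
\mathcal N_m(r,L,D,\varepsilon)\asymp R\sqrt{L/(R+D)} .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} derives this from Theorems~\ref{thm:low} and~\ref{thm:up}.
\end{proof}

Both bounds use the \emph{potential} of points $w_1,\dots,w_\nu\in\DD$,
\[
v(w)=\sum_{i=1}^\nu\frac{1-|w_iw|^2}{|1-\bar w_iw|^2}
=\operatorname{Re}\sum_{i=1}^\nu\frac{1+\bar w_iw}{1-\bar w_iw}.
\]
It is positive and harmonic on $\overline\DD$, and $v(0)=\nu$. Let $I_w=\{\zeta\in\TT:|\zeta-w|<2(1-|w|)\}$, an arc of length at least $(1-|w|)/\pi$. We say that $w$ \emph{lies over} an arc $I$ if $I_w\subset I$. In that case,
\begin{equation}\label{eq:tent}
1-|w|\le|w-\zeta|\lesssim|I|\quad(\zeta\in\bar I),\qquad\omega(w,I)\gtrsim1 .
\end{equation}

\begin{lemma}\label{lem:cover}
For each $\Lambda>0$, there is a family $\mathcal I(\Lambda)$ of disjoint arcs with $\sum|I|\lesssim\nu/\Lambda$ such that every $w\in\DD$ with $v(w)>\Lambda$ lies over some $I\in\mathcal I(\Lambda)$. For this arc, $(1-|w|)v(w)\lesssim\max\{\Lambda,\nu\}|I|$.
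\end{lemma}

The next lemma provides a filter that moves one pole inward and changes the gain only near that pole.

\begin{lemma}\label{lem:notch}
Let $0<|\lambda|<1$, $\alpha=t\lambda$ with $0<t<1$, and $\delta=1-|\alpha|$. There is a function $\chi$, analytic in $\DD$ and smooth on $\overline\DD$, such that
$q(z)=e^{\chi(z)}(1-\bar\lambda z)/(1-\bar\alpha z)$ satisfies $|q|\le1$ and
\[
\int_\TT\log\frac1{|q|}\le\delta,\qquad
\Bigl|\frac{d}{d\theta}\operatorname{Im}\chi(e^{\ii\theta})\Bigr|\lesssim\frac{1-|\alpha|^2}{|e^{\ii\theta}-\alpha|^2}.
\]
Moreover, $|q|=1$ at all points of $\TT$ whose angular distance from $\alpha/|\alpha|$ is at least $2\delta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. The hard instance has $r$ equally spaced unstable poles. For $0<a\le1/(2r)$, put $z_l=e^{-a+2\pi\ii l/r}$ and
\begin{equation}\label{eq:hard}
h[t]=\frac1r\sum_{l=1}^rz_l^{\,L-1-t},\qquad t\in\mathbb Z .
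\end{equation}
Thus $h[L-1-\tau]$ equals $e^{-a\tau}$ if $r$ divides $\tau$, and $0$ otherwise. For $t\ge0$, this is the impulse response of a linear system of order $r$.

\begin{theorem}\label{thm:low}
There are absolute constants $c_0,c_1>0$ such that the impulse response $g$ of every Schur stable scalar linear system of order $N\le c_0raL$ satisfies
\[
\frac{\|g-h\|_{\ell^2_L}}{\|h\|_{<L}}\ge\frac16\exp\Bigl(-\frac{c_1N^2}{r^2aL}\Bigr)-e^{-a(L-1)/2}.
\]
\end{theorem}

\begin{proof}
We construct a causal contraction that concentrates $g$ in the first half of the horizon and preserves a definite part of $h$. Write $G(z)=\sum_tg[t]z^t=P(z)/\prod_{j=1}^N(1-\bar\lambda_jz)$, where $\lambda_j\in\DD$ and $P$ is a polynomial of degree less than $N$. Put $\Lambda=c_2L$, where $c_2$ is fixed in Step~2. We take $c_0<c_2$, so that $N<\Lambda$.

\emph{Step 1: new poles.}
For $t\in[0,1]^N$, let $v$ be the potential of the points $\alpha_j=t_j\lambda_j$. Send $t$ to the vector with entries $t_j+\Lambda-v(\alpha_j)$, clipped to $[0,1]$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, no $t_j$ is zero because $v(0)=N<\Lambda$. Hence $v(\alpha_j)\le\Lambda$ for all $j$, with equality if $t_j<1$. We call $j$ \emph{moved} if $t_j<1$.

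Given $\zeta\in\TT$, let $\alpha_j$ be the nearest of these points. Then $|1-\bar\alpha_i\alpha_j|\le|\zeta-\alpha_i|+|\zeta-\alpha_j|\le2|\zeta-\alpha_i|$ for every $i$. Therefore
\begin{equation}\label{eq:delay}
v(\zeta)=\sum_i\frac{1-|\alpha_i|^2}{|\zeta-\alpha_i|^2}\le4v(\alpha_j)\le4\Lambda .
\end{equation}

\emph{Step 2: concentration.}
Let $Q$ be the product of the functions $q_j$ of Lemma~\ref{lem:notch} over the moved $j$, and let $\chi=\sum\chi_j$. Then
\[
H:=QG=\frac{Pe^{\chi}}{\prod_j(1-\bar\alpha_jz)} .
\]
Define $H^\sharp$ in the same way, with $P(z)$ replaced by the polynomial $z^{N-1}\overline{P(1/\bar z)}$. At $z=e^{\ii\theta}$, we have $H^\sharp=e^{\ii\phi}\bar H$, where
\[
e^{\ii\phi}=\bar z\,e^{2\ii\operatorname{Im}\chi}\prod_j\frac{z-\alpha_j}{1-\bar\alpha_jz},\quad
\phi'=-1+2(\operatorname{Im}\chi)'+v .
\]
By Lemma~\ref{lem:notch} and~\eqref{eq:delay}, we can fix $c_2$ so that $\phi'\le L/4$. Applying $\sum_tt|F_t|^2=\int_\TT\operatorname{Im}(\bar F\partial_\theta F)$ to $H$ and $H^\sharp$ gives
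\[
\sum_{t\ge0}t\bigl(|H_t|^2+|H^\sharp_t|^2\bigr)=\int_\TT\phi'|H|^2\le\frac L4\sum_{t\ge0}|H_t|^2 .
\]
So at least half of the energy of $H$ lies at times $t<L/2$. Since $Q$ is analytic and $|Q|\le1$, convolution with its coefficients is a contraction for every norm $\|\cdot\|_{<n}$. Setting $g[t]=0$ for $t<0$, we obtain
\begin{equation}\label{eq:early}
\|Q*g\|_{<L}\le\sqrt2\,\|Q*g\|_{<L/2}\le\sqrt2\,\|g\|_{<L/2}.
\end{equation}

\emph{Step 3: the size of $Q(z_l)$.}
By Lemma~\ref{lem:cover}, the moved $\alpha_j$ lie over arcs $I\in\mathcal I(\Lambda/2)$ of total length at most $s$, where $s\asymp N/L$. Fix $\zeta_I\in I$, and let $Q_I$ be the product of the $q_j$ with $\alpha_j$ over $I$. On $\TT$, the function $\log|Q_I|$ is supported within distance $O(|I|)$ of $\zeta_I$. By Lemma~\ref{lem:notch}, \eqref{eq:tent}, and~\eqref{eq:delay},
\begin{equation}\label{eq:mass}
\int_\TT\log\frac1{|Q_I|}\le\sum_{\alpha_j\text{ over }I}(1-|\alpha_j|)\lesssim|I|^2v(\zeta_I)\lesssim L|I|^2 .
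\end{equation}
The points $z_l$ have distance at least $a/2$ from $\TT$ and angular spacing at least $a$. Hence a disk of radius $\rho$ centered at $\zeta\in\TT$ contains $O(\rho/a)$ of them. Summing over dyadic annuli gives
\begin{equation}\label{eq:sum}
\sum_{l:\,|z_l-\zeta|>\rho}|z_l-\zeta|^{-2}\lesssim\frac1{a\rho}.
\end{equation}
Put $\rho_I=c_3ra|I|/s$, and discard each $l$ with $|z_l-\zeta_I|\le\rho_I$ for some $I$. For a small absolute constant $c_3$, at most $r/4$ indices are discarded. Since $s\lesssim c_0ra$, we can then take $c_0$ so small that the support of $\log|Q_I|$ is within $\rho_I/2$ of $\zeta_I$. The function $\log|Q_I|$ is harmonic, and $1-|z_l|^2\le2a$. The Poisson formula, \eqref{eq:mass}, and~\eqref{eq:sum} now yield
\[
\sum_{l\text{ kept}}\log\frac1{|Q(z_l)|}\lesssim\sum_I\frac{L|I|^2}{\rho_I}\lesssim\frac{Ls^2}{ra}\lesssim\frac{N^2}{raL}.
\]
By Markov's inequality, at least $r/2$ indices satisfy $|Q(z_l)|\ge\gamma:=\exp(-c_1N^2/(r^2aL))$.

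\emph{Step 4: comparison.}
We have $(Q*h)[L-1-\tau]=r^{-1}\sum_lQ(z_l)z_l^\tau$. Parseval's identity on each block of $r$ consecutive values of $\tau$ gives
\[
\|Q*h\|_{<L}^2\ge e^{-2ar}\|h\|_{<L}^2\cdot\frac1r\sum_l|Q(z_l)|^2\ge\frac{\gamma^2}{2e}\|h\|_{<L}^2 .
\]
On the other hand, \eqref{eq:early} gives
\begin{align*}
\|Q*h\|_{<L}&\le\sqrt2\,\|g\|_{<L/2}+\|g-h\|_{<L}\\
&\le(1+\sqrt2)\bigl(\|g-h\|_{\ell^2_L}+\|h\|_{<L/2}\bigr).
\end{align*}
Finally, $\|h\|_{<L/2}\le e^{-a(L-1)/2}\|h\|_{<L}$ and $(1+\sqrt2)\sqrt{2e}<6$.
\end{proof}

\begin{remark}
Changing the output map does not avoid this bound. Let $(\tilde A,\tilde B)$ be a stable single-input pair of order $N$. Let $V$ be spanned by the rows of $\tilde X_L$, their conjugates, and the unit impulse at $0$. Each element of $V$ is a stable impulse response of order at most $2N+1$. The normalized projection of $h$ onto $V^\perp$, reversed in time, is a real input $u$ of unit energy. Both $u$ and $-u$ give $\tilde x_{L-1}=0$ and $u_{L-1}=0$. Hence any function of $(\tilde x_k,u_k)$ misses $(h*u)[L-1]$ by at least $\operatorname{dist}(h,V)$ for one of the two signs.
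\end{remark}

\section{Stabilization of reduced models}\label{sec:up}
\subsection{Reduction to a Filtering Problem}
Throughout this section, $n=L+D$. We read the impulse response backward from time $n-1$, and cancel the unstable poles with a filter that is nearly the identity for $n$ steps.

\begin{lemma}\label{lem:filter}
Let $\Sy$ have order $r$, with $A$ invertible. Let $T$ be an $m\times m$ rational matrix, analytic at $0$, with $z^{-D}T(z)$ bounded at infinity and $\|T-\Id\|_{(n)}\le\eta\le1$. Suppose that $(z\Id-A)^{-1}BT(z)$ has no pole in $1<|z|<\infty$. Then some $\tilde\Sy$ of order at most $r+\deg T$ and spectral radius at most one satisfies $\|\Sy-\tilde\Sy\|_{h^2_L}\le3\eta\|\Sy\|_{h^2_n}$.
\end{lemma}
\begin{proof}
Put $Y(z)=A^n(A-z\Id)^{-1}B=\sum_{\tau\ge0}A^{n-1-\tau}Bz^\tau$. The polynomial part of $YT$ involves only powers below $D$. The strictly proper part has all its poles in $0<|z|\le1$, and has a minimal realization $W_0(\tilde A-z\Id)^{-1}\tilde B$ of order at most $r+\deg T$. Put $W=W_0\tilde A^{-n}$. Comparing the coefficients of $z^{n-1-t}$ for $0\le t<L$ shows that $W\tilde X_L$ consists of the first $mL$ columns of $X_n\mathcal T_n(T)$.

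Set $\tilde C=CW$ and $\tilde U_j=U_jW$. Since $\|\mathcal T_n(T)-\Id\|_2\le\eta$, the linear kernel changes by at most $\eta\|CX_n\|$. The $j$th quadratic kernel changes by at most $(2\eta+\eta^2)\|X_n^*U_j^*U_jX_n\|$.
\end{proof}

\subsection{Scalar Filters}
The filter $T$ is built from scalar functions that have bounded gain for $n$ steps and are very large outside the unit disk.

\begin{lemma}\label{lem:arc}
Let $n\ge1$, let $I$ be an arc, and let $K\ge\max\{1,n|I|\}$. There is a rational function $\psi$, bounded at infinity and with all poles on $\TT$, such that $\deg\psi\lesssim K$, $\|\psi\|_{(n)}\le1+e^{-K}$, and
\[
\log|\psi(1/w)|\ge K\omega(w,I)\qquad(w\in\DD).
\]
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $w_1,\dots,w_\nu\in\DD\setminus\{0\}$, let $\mu\ge1+\log\nu$, and let $d\ge0$ be an integer. There is a rational function $\psi$ with all finite poles on $\TT$ such that $z^{-d}\psi(z)$ is bounded at infinity, $\|\psi\|_{(n)}\le3$, and
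\begin{equation}\label{eq:amp}
\log|\psi(1/w_j)|\ge\mu\sum_{i=1}^\nu\bigl(1-\varrho(w_i,w_j)^2\bigr)\quad\text{for all }j.
\end{equation}
Up to an absolute constant, $\deg\psi$ is at most the smaller of
\[
\nu\mu\Bigl(1+\sqrt{\frac n{\nu\mu+d}}\Bigr),\qquad
\sum_j\Bigl(\mu+\sqrt{\mu n(1-|w_j|)}\Bigr).
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Stabilization Algorithm}
\begin{theorem}\label{thm:up}
Let $\Sy$ have order $r$, and let $\lambda_1,\dots,\lambda_\nu$, $\nu\ge1$, be the eigenvalues of $A$ outside $\overline\DD$, with multiplicity. Let $0<\varepsilon\le1/100$ and $\ell=\log(\nu L/\varepsilon)$. Then~\eqref{eq:goal} holds for a feasible system of order $r+O(N_0)$, for each of the following choices:
\begin{enumerate}
\item[(a)] $N_0=\nu\ell+\Phi(\nu\ell)$;
\item[(b)] $N_0=\sum_j\bigl(\ell+\sqrt{\ell L\log|\lambda_j|}\bigr)$;
\item[(c)] $N_0=R+\sqrt{RL}$ with $R=r\log(1/\varepsilon)$, if $m=1$.
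\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\|\Sy\|_{h^2_n}>0$. It suffices to apply Lemma~\ref{lem:filter} with $\|T-\Id\|_{(n)}\le\varepsilon/4$. The remaining quarter of the tolerance then pays for (F1) and for an initial perturbation of the zero eigenvalues of $A$. After restriction to the reachable subspace, we may thus assume that $A$ is invertible and $(A,B)$ is controllable. Put $\eta=\varepsilon/8$ and $w_j=1/\lambda_j$.

\emph{Step 1: separating the poles.}
For $j=1,\dots,\nu$, choose $w_j'\ne0$ within $\eta(1-|w_j|)/(2\nu)$ of $w_j$ and at distance at least $\eta(1-|w_j|)/(4\nu^{3/2})$ from $w_1',\dots,w_{j-1}'$. This is possible by comparing areas. Since $|1-\bar w_i'w_j'|\le2(1-|w_j'|)+|w_i'-w_j'|$,
\[
\varrho(w_i',w_j')\ge\delta:=\eta/(13\nu^{3/2})\qquad(i\ne j).
\]
We move the eigenvalues $\lambda_j$ to $\lambda_j'=1/w_j'$ one at a time. Let $y^*A=\lambda_jy^*$. By controllability, we can normalize $y$ so that $u=B^*y$ is a unit vector. Put $\Pi=uu^*$ and
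\begin{gather*}
A'=A+(\lambda_j'-\lambda_j)Buy^*,\quad B'=B\bigl(\Id-\Pi+\tfrac{\lambda_j'}{\lambda_j}\Pi\bigr),\\
T_j(z)=\Id-\Pi+\frac{1-w_jz}{1-w_j'z}\,\Pi .
\end{gather*}
The Sherman--Morrison formula gives $(z\Id-A)^{-1}BT_j(z)=(z\Id-A')^{-1}B'$. The pair $(A',B')$ is controllable, and its spectrum is that of $A$ with one copy of $\lambda_j$ replaced by $\lambda_j'$. Also, $\deg T_j\le1$, and $\|T_j-\Id\|_{(n)}\le\eta/\nu$ by~\eqref{eq:scale}.

After $\nu$ such moves, we drop the primes. The unstable eigenvalues are now simple. The residue of $(z\Id-A)^{-1}B$ at $\lambda_j$ is a column times $u_j^*$, for a unit vector $u_j\in\mathbb C^m$.

\emph{Step 2: a rank-one correction.}
Let $b_j(z)=(z-\bar w_j)/(1-w_jz)$ and $\Theta=z\prod_jb_j$. Take $\psi$ from Lemma~\ref{lem:amp} with $d=\lfloor D/2\rfloor$ and
\[
\mu=2\log(e/\delta)+\log(3\nu n/\eta)\asymp\ell .
\]
Define
\begin{equation}\label{eq:lag}
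\varphi_j(z)=\frac{zb_j(z)}{\Theta(z)-1}\cdot\frac{\psi(z)}{\psi(\lambda_j)}\cdot\prod_{i\ne j}b_i(\lambda_j).
\end{equation}
Then $\varphi_j(\lambda_j)=1$ and $\varphi_j(\lambda_i)=0$ for $i\ne j$. The $\varphi_j$ grow at most like $z^d$ at infinity. They have a common denominator of degree $\nu+1+\deg\psi$ with all roots on $\TT$.

Since $\mathcal T_n(\Theta)$ is a nilpotent contraction, $\|(1-\Theta)^{-1}\|_{(n)}\le n$. Moreover, $|b_i(\lambda_j)|=1/\varrho(w_i,w_j)$, and $\log(1/\varrho)\le2\log(e/\delta)(1-\varrho^2)$ for $\delta\le\varrho\le1$. The sum in~\eqref{eq:amp} is at least one, because of the term $i=j$. Hence
\[
\|\varphi_j\|_{(n)}\le3n\exp\bigl(-\mu+2\log(e/\delta)\bigr)=\eta/\nu .
\]
Now put
\begin{equation}\label{eq:rank}
T_0=\Id-\Bigl(\sum_j\varphi_ju_j\Bigr)\Bigl(\sum_j\varphi_ju_j^*\Bigr),\quad T=T_1\cdots T_\nu T_0 .
\end{equation}
We have $u_j^*T_0(\lambda_j)=u_j^*-u_j^*u_ju_j^*=0$, so all unstable poles cancel. The correction in $T_0$ is a column times a row. Therefore $\deg T_0\le2(\nu+1+\deg\psi)$, whatever the value of $m$. Finally, $z^{-D}T$ is bounded at infinity, and
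\[
\|T-\Id\|_{(n)}\le(1+\eta/\nu)^\nu(1+\eta^2)-1\le\varepsilon/4 .
\]
The two degree bounds of Lemma~\ref{lem:amp} give (a) and (b). For (b), note that $1-|\lambda|^{-1}\le\log|\lambda|$, and that Step~1 changes $1-|w_j|$ by a factor of at most two.

\emph{Step 3: one input.}
For (c), it suffices to treat $D=0$, and Steps 1 and 2 are not needed. Put $\Theta=z^r\prod_jb_j$, $n'=\lceil L/r\rceil$, $\mu=\log(8/\varepsilon)$, and $K=\max\{\mu,\sqrt{n'\mu}\}$. Lemma~\ref{lem:arc} with $|I|=\mu/K$ gives $\psi$ with $\|\psi\|_{(n')}\le2$ and $|\psi(\infty)|\ge e^\mu$. Let
\[
T=1-\psi(\Theta)/\psi(\infty).
\]
This function vanishes at each pole of $\Theta$ with at least the same multiplicity. Its poles lie on $\TT$, and $\deg T\lesssim rK\lesssim R+\sqrt{RL}$. By the Carath\'eodory--Fej\'er theorem~\cite{garnett}, some analytic $F$ with $|F|\le2$ on $\DD$ has the same first $n'$ Taylor coefficients as $\psi$. Then $\psi(\Theta)$ and $F(\Theta)$ have the same first $L$ coefficients, so $\|T-1\|_{(L)}\le2e^{-\mu}=\varepsilon/4$.
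\end{proof}

\begin{algorithm}[t]
\caption{Stabilization in Theorem~\ref{thm:up}(a),(b)}
\begin{algorithmic}[1]
\REQUIRE Reduced model $(A,B,C,U_j)$, and $L$, $D$, $\varepsilon$
\ENSURE Feasible model satisfying~\eqref{eq:goal}
\STATE Make $A$ invertible and $(A,B)$ controllable.
\STATE Compute $T_1,\dots,T_\nu$, which separate the unstable poles.
\STATE Form $\psi$ by Lemma~\ref{lem:amp}, and $T$ by~\eqref{eq:lag} and~\eqref{eq:rank}.
\STATE Compute $(\tilde A,\tilde B,CW,U_jW)$ as in Lemma~\ref{lem:filter}.
\STATE Perturb and diagonalize $\tilde A$ as in (F1).
\end{algorithmic}
\end{algorithm}

By (b), a mildly unstable pole with $|\lambda|^L\le1/\varepsilon$ costs only $O(\ell)$ states. The square root of $L$ is due to poles that grow much faster.

\begin{remark}
The filter depends only on $(A,B)$, and each $U_j$ keeps its number of rows. The same proof applies to polynomial output maps of degree $k$, which are raised as future work in~\cite{ss}. A kernel of degree $j$ changes in Lemma~\ref{lem:filter} by the relative amount $(1+\eta)^j-1$ at most, so it suffices to replace $\varepsilon$ by $\varepsilon/k$.
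\end{remark}

\section{Consequences for compression}\label{sec:deep}
\begin{corollary}
Consider the objective~\eqref{eq:obj}.
\begin{enumerate}
\item[(a)] Let $\hat\Sy^{(i)}$ be any reduced blocks of orders $r_i$, stable or not. Put $\Gamma=\sum_iG_i\|\hat\Sy^{(i)}\|_{h^2_{L+D}}$, let $0<\delta\le\Gamma/100$, and put $R_i=r_i\log(r_iL\Gamma/\delta)$. Then there are feasible blocks of orders $O(R_i+\Phi(R_i))$ with $f(\tilde\Sy)\le f(\hat\Sy)+\delta$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For any $r_i\le L/20$, there are feasible blocks $\Sy^{(i)}$ of order $L$ such that $f=0$ for some unconstrained blocks of orders $r_i$, while $f\ge\frac1{10}\sum_iG_i\|\Sy^{(i)}\|_{h^2_L}$ for all feasible blocks of orders at most $c\sqrt{r_iL}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:main}(i) with $\varepsilon=\delta/\Gamma$. For (b), realize~\eqref{eq:hard} with $r=r_i$ and $a=1/(2r_i)$ in one channel by (F2), and apply Theorem~\ref{thm:low}.
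\end{proof}

The weights $G_i$ can be very large, but they enter (a) only through a logarithm. Thus any time-limited method, run on the horizon $2L$, can be made stability preserving at a logarithmic cost in order.

\begin{remark}
Apply (F2) with $n=2L$ to the hard instance for $D=L$. The resulting stable system has an $L\times L$ Hankel matrix of rank at most $r$, so all its time-limited singular values after the $r$th vanish. Stable approximations still need $\Omega(r\log(1/\varepsilon))$ states as long as $R\le L$. Hence no method that always returns a stable model of order $O(r)$ has an error bound that vanishes with the discarded time-limited singular values.
\end{remark}

Schur stability does not limit the size of the response after time $L$. The next result shows that the longer horizon also matters for this.

\begin{proposition}\label{prop:gain}
Let $0<\varepsilon\le1/100$.
\begin{enumerate}
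\item[(a)] Let $h$ be the unit impulse at $L-1$, which is the limit on the horizon $L$ of the order-one responses $\lambda^{t-L+1}$ as $\lambda\to\infty$. If an impulse response $g$ of order $N$ satisfies $\|g-h\|_{\ell^2_L}\le\varepsilon$ and $\|g\|_{\ell^2}\le M$ with $M\ge1$, then
\[
N\ge L\,\frac{\log(1/(2\varepsilon))}{\log(M/\varepsilon)} .
\]
\item[(b)] For $D=L$ and every $\Sy$ of order $r$, some feasible $\tilde\Sy$ of order $O(r\log(rL/\varepsilon))$ satisfies both~\eqref{eq:goal} and $\sup_n\|\tilde\Sy\|_{h^2_n}\le2\|\Sy\|_{h^2_{2L}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Summary}\label{sec:sum}
We have determined, up to absolute constants, the worst-case order needed to make a time-limited reduced model stable. For $\varepsilon\le\min\{1/100,1/L\}$ and $R=r\log(1/\varepsilon)\le L$, it is $R\sqrt{L/(R+D)}$ for any numbers of inputs and outputs. For one input and $D=0$, it is $\min\{L,\sqrt{RL}\}$ for every $\varepsilon\le1/100$.

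Three questions remain. For $\varepsilon>1/L$ and either $m>1$ or $D>0$, our bounds differ by a logarithmic factor. The lower bound concerns individual blocks, and it does not exclude a network in which several layers cooperate to imitate one unstable block. Finally, the construction is stated in exact arithmetic, and we have neither analyzed its conditioning nor tested it numerically.

\appendices
\section{Derivation of Theorem~\ref{thm:main}}\label{app:main}
Part (i) follows from Theorem~\ref{thm:up}(a) and (F1), because $\Phi$ is increasing.

For (ii), it suffices to use one input and one linear output. Put $\ell=\log(1/\varepsilon)$ and $a=\ell/(2(R+D))$. Then $ar\le1/2$, $aD\le\ell/2$, and $aL\ge\ell/4$.

Suppose first that $aL\ge10$, and take $h$ from~\eqref{eq:hard}. Let a feasible system of order $N$ satisfy~\eqref{eq:goal}. If $N>c_0raL$, we are done, since $raL\gtrsim\Phi(R)$. Otherwise we use Theorem~\ref{thm:low}, together with $\|h\|_{<L+D}\le e^{aD}\|h\|_{<L}$ and $e^{-a(L-1)/2}\le\min\{0.01,2\varepsilon^{1/8}\}$. This gives
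\[
\exp\Bigl(-\frac{c_1N^2}{r^2aL}\Bigr)\le\min\{0.66,\,18\varepsilon^{1/8}\}\le\varepsilon^{c}
\]
for an absolute constant $c>0$. Hence $N^2\gtrsim r^2aL\ell=\Phi(R)^2/2$.

If $aL<10$, then $\ell<40$ and $\Phi(R)\lesssim r$. Take the unit impulse at $r-1$, which has order $r$. Its $r\times r$ Hankel matrix is a permutation matrix and involves only times below $L$. An approximation satisfying~\eqref{eq:goal} changes this matrix by at most $\varepsilon\sqrt r$ in Frobenius norm. Its order is therefore at least $r(1-\varepsilon^2)$.

The upper bound in (iii) follows from Theorem~\ref{thm:up}(c), (F1), and (F2). The lower bound is (ii) if $R\le L$. If $R>L\ge5$, decrease $r$, and then $1/\varepsilon$ if necessary, until $L/2\le R\le L$. This does not increase $\mathcal N_1$. The case $L<5$ is trivial.

Finally, if $\varepsilon\le1/L$ and $R\le L$, then $R'\le3R\lesssim\Phi(R)$, which gives the last assertion.

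\section{Proofs}\label{app:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\Omega$ be the union of the open arcs $I_w$ with $v(w)>\Lambda$. This is the set where the nontangential maximal function of $v$ exceeds $\Lambda$. The weak-type inequality for positive harmonic functions~\cite[Ch.~I]{garnett} states that $|\Omega|\lesssim v(0)/\Lambda$. Let $\mathcal I(\Lambda)$ consist of the components of $\Omega$, and let $w$ lie over a component $I$.

If $I=\TT$, Harnack's inequality gives $(1-|w|)v(w)\le2\nu$. Otherwise $I$ has an endpoint $\zeta\notin\Omega$. The point $w'=(1-|I|)\zeta$ has $\zeta\in I_{w'}$, so $v(w')\le\Lambda$. By~\eqref{eq:tent}, $|1-\bar w'w|\lesssim|I|$. Harnack's inequality now gives $v(w)\le4\Lambda/(1-\varrho(w,w')^2)\lesssim\Lambda|I|/(1-|w|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:notch}]
By rotation, assume $\lambda>0$. Put $y=(1+z)/(1-z)$ and $k_x=(1-x)/(1+x)$, so that $k_\lambda\le k_\alpha\le\delta$. The function $q_0=(1+k_\lambda y)/(1+k_\alpha y)$ is a positive multiple of $(1-\lambda z)/(1-\alpha z)$. On $\TT$,
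\[
F(\theta):=-\log|q_0|=\frac12\log\frac{1+k_\alpha^2\cot^2(\theta/2)}{1+k_\lambda^2\cot^2(\theta/2)}\ge0,
\]
and the mean of $F$ is $-\log q_0(0)\le\delta$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Let $u(\theta)=\beta(\theta/\delta)F(\theta)$ for $|\theta|\le\pi$, let $\tilde u$ be its conjugate function, and put $q=q_0e^{u+\ii\tilde u}$. Then $\log|q|=u-F$ on $\TT$, which gives all assertions about $|q|$.

With $x=\delta+|\theta|$, differentiation gives $|u^{(j)}(\theta)|\lesssim\delta^2x^{-2-j}$ for $j\le2$. In the formula
\[
\tilde u'(\theta)=\frac1{4\pi}\int_0^\pi\frac{2u(\theta)-u(\theta+s)-u(\theta-s)}{\sin^2(s/2)}\,ds,
\]
the range $s\le x/2$ contributes $O(\delta^2/x^3)$. The rest contributes $O(u(\theta)/x+x^{-2}\int_\TT u)$. Hence $|\tilde u'|\lesssim\delta/x^2\le(1-\alpha^2)/|e^{\ii\theta}-\alpha|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
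Put $k=\lceil2K\rceil+6$, $x=\min\{1,k/n\}$, and
\[
y(z)=\frac x8\cdot\frac{1+z}{1-z}.
\]
Let $P$ be the Butterworth polynomial, that is, the real polynomial of degree $k$ with zeros in $\operatorname{Re}s<0$ and $P(s)P(-s)=1+(-s^2)^k$. Then $1/P(y)$ is analytic on $\overline\DD$ with modulus at most one. Define
\[
\psi_0=P(-y)=\frac{1+(-y^2)^k}{P(y)} .
\]
Its only pole is at $z=1$, of order $k$. On $|z|\le e^{-x}$, we have $|y|\le3/8$. So~\eqref{eq:scale} gives $\|\psi_0\|_{(n)}\le1+(9e/64)^k\le1+2^{-k}$.

Since $y(1/w)=-y(w)$, we have $\psi_0(1/w)=P(y(w))$. On the arc $J=\{e^{\ii\theta}:|\theta|\le x/10\}$, we have $|y|\ge2$, and hence $|P(y)|\ge2^k$. The two-constants theorem applied to $1/P(y)$ gives $|\psi_0(1/w)|\ge2^{k\omega(w,J)}\ge e^{K\omega(w,J)}$.

Since $|I|\le x$, some $32$ rotations of $J$ cover $I$. Let $\psi$ be the product of the corresponding rotations of $\psi_0$. It has the required properties, because $(1+2^{-k})^{32}\le1+e^{-K}$.
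\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We multiply at most $\nu$ functions from Lemma~\ref{lem:arc}, each with $K\ge\mu$, and possibly $z^d$. The product has $\|\psi\|_{(n)}\le(1+e^{-\mu})^\nu\le3$. Every factor has modulus at least one outside $\overline\DD$.

\emph{The second degree bound.}
Put $a_i=1-|w_i|$. Use an arc $J_i\subset I_{w_i}$ with $|J_i|=\min\{a_i/\pi,\sqrt{\mu a_i/n}\}$, and $K_i=18\mu a_i/|J_i|\asymp\mu+\sqrt{\mu na_i}$. For $\zeta\in J_i$ and $w\in\DD$, we have $|\zeta-w|\le3|1-\bar w_iw|$. Hence $K_i\omega(w,J_i)\ge\mu(1-\varrho(w_i,w)^2)$, and summing over $i$ gives~\eqref{eq:amp}.

\emph{The first degree bound.}
Let $v$ be the potential of the $w_i$. The sum in~\eqref{eq:amp} is at most $2(1-|w_j|)v(w_j)$. After doubling $\mu$, it thus suffices to achieve
\begin{equation}\label{eq:need}
\log|\psi(1/w_j)|\ge\mu(1-|w_j|)v(w_j).
\end{equation}
For an arc $I$ and $\Lambda>0$, let $\psi_{I,\Lambda}$ be the function of Lemma~\ref{lem:arc} for a subarc $J\subset I$ with
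\begin{gather*}
|J|=|I|\min\{1,\sqrt{\mu\Lambda/n}\},\\
K=\mu+\kappa|I|\max\{\mu\Lambda,\sqrt{\mu\Lambda n}\},
\end{gather*}
where $\kappa$ is a large absolute constant. Then $K|J|\ge\kappa\mu\Lambda|I|^2$. If $w$ lies over $I$, \eqref{eq:tent} gives $\omega(w,J)\gtrsim(1-|w|)|J|/|I|^2$. Hence $\log|\psi_{I,\Lambda}(1/w)|\ge\mu\Lambda(1-|w|)$. If $\mu\Lambda\ge n$, then $J=I$, and this logarithm is also at least $\mu\Lambda|I|$.

Put $\Lambda_i=4^i\max\{\nu,d/\mu\}$, and let $i_*$ be the least $i\ge0$ with $\mu\Lambda_i\ge n$. We assign to each $w_j$ one factor that ensures~\eqref{eq:need}.
\begin{itemize}
\item If $v(w_j)\le\Lambda_0$, use $z^d$ when $d\ge\nu\mu$, and $\psi_{\TT,\nu}$ otherwise.
\item If $\Lambda_i<v(w_j)\le\Lambda_{i+1}$ with $i<i_*$, use $\psi_{I,\Lambda_{i+1}}$, where $w_j$ lies over $I\in\mathcal I(\Lambda_i)$.
\item If $v(w_j)>\Lambda_{i_*}$, use $\psi_{I,\kappa'\Lambda_{i_*}}$, where $w_j$ lies over $I\in\mathcal I(\Lambda_{i_*})$ and $\kappa'\ge1$ is the constant in the last bound of Lemma~\ref{lem:cover}.
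\end{itemize}
A factor assigned to several points is included only once. The terms $\mu$ in $K$ contribute $O(\nu\mu)$ to the degree in total. By Lemma~\ref{lem:cover}, the other terms at a level $i<i_*$ contribute $O(\nu\sqrt{\mu n/\Lambda_i})$, and these form a geometric series. The first and last cases contribute $O(\nu\mu+\nu\sqrt{\mu n/\Lambda_0})$. Since $\mu\Lambda_0\asymp\nu\mu+d$, the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
(a) We may assume $x=N/L<1$. The matrix $(g[i+j])_{0\le i,j<L}$ has rank at most $N$. Replace its entries with $i+j<L$ by $h[i+j]$. The new matrix is antitriangular with determinant $\pm1$. Its squared singular values sum to at most $2LM^2$, and the smallest $L-N$ of them sum to at most $L\varepsilon^2$. The inequality of arithmetic and geometric means gives
\[
1\le\Bigl(\frac{2M^2}x\Bigr)^x\Bigl(\frac{\varepsilon^2}{1-x}\Bigr)^{1-x}\le4\varepsilon^2\Bigl(\frac M\varepsilon\Bigr)^{2x},
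\]
which is the claim.

(b) Write $X_{2L}=V[Z_0,\dots,Z_{2L-1}]$, where the second factor has orthonormal rows and $Z_t=V^\dagger A^tB$. Then $\|\Sy\|^2_{h^2_{2L}}=\|CV\|^2+\sum_j\|V^*U_j^*U_jV\|^2$. Let $k=\lceil\kappa\log(rL/\varepsilon)\rceil$ with $\kappa$ large. If $k\ge L$, truncating $Z_t$ after $L$ terms gives a stable system of order at most $rL\le rk$ with the required bounds, and it remains only to make it diagonal.

If $k<L$, let $\pi_t$ be the probability of fewer than $k$ successes in $t$ trials with success probability $4k/(5L)$. This sequence is an exponential times a polynomial of degree less than $k$, so $\pi_tZ_t$ has order at most $rk$. By Chernoff's bound, $1-\pi_t\le e^{-ck}$ for $t\le L$, and $\pi_t\le e^{-ck}$ for $t\ge3L/2$, with an absolute constant $c>0$.

Put $Z_t'=\pi_tZ_t$ for $t<3L/2$, and $Z_t'=0$ afterwards. Three rectangles inside $\{i+j<2L\}$, with disjoint sets of at most $\lceil L/2\rceil$ rows, cover $\{i+j<3L/2\}$. The block matrix equal to $\pi_{i+j}Z_{i+j}$ on them and to zero elsewhere has rank at most $3rk$. It is within $\sigma=e^{-ck}\sqrt{2Lr}$ of the Hankel matrix $(Z'_{i+j})$.

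By optimal Hankel-norm approximation~\cite{glover}, the Hankel matrix of a stable system is within its $(N+1)$st singular value of that of a stable system of order at most $N$. With $N=3rk$, the first block row gives a stable impulse response $\tilde Z_t$ such that $\|[\tilde Z_t-Z_t']_{t\ge0}\|_2\le\sigma$. Thus the row $[\tilde Z_t]_{t\ge0}$ has operator norm at most $1+\sigma$, and it is within $2\sigma$ of $[Z_t]$ on $t<L$. Choose $\kappa$ so that $\sigma\le\varepsilon/10$, and apply the output matrices $CV$ and $U_jV$. Both bounds then hold with room for a small perturbation that makes the state matrix diagonalizable.
\end{proof}

\end{document}
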